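\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\jac}{\mathfrak{j}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\interior}{int}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
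\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\title[Zero-noise limits of Koopman eigenfunctions]{Zero-noise limits of Koopman eigenvalues and eigenfunctions for hyperbolic fixed points and periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We add small, smooth, nondegenerate noise to a $C^1$ vector field on a compact orientable manifold whose chain recurrent set consists of finitely many hyperbolic fixed points and periodic orbits. If there is a boundary, the field points inward and the diffusion is reflected. We locate all eigenvalues of the generator in any fixed right half-plane, with multiplicities and with an error tending to zero with the noise. Fixed points contribute lattices and periodic orbits contribute parabolas.

Suppose that a limiting eigenvalue is simple and comes from an attractor. For a $C^r$ field with $r>1$, we prove that the eigenfunction converges locally uniformly on the whole basin to a deterministic Koopman eigenfunction, provided that $r$ exceeds the spectral spread $\nu$ of Kvalheim and Revzen. This threshold is exact: for simple principal eigenvalues of a sink, and real ones of a limit cycle, convergence fails for generic $C^r$ fields with the given linearization if $\nu>1$ and $r\leq\nu$.

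For $C^2$ fields in our class whose only attractor is a limit cycle, we deduce that the stochastic phase of Thomas and Lindner is well defined for small noise and converges to the asymptotic phase. The analogous statement for stochastic isostables can fail. For a planar cycle surrounding a source, it holds if the cycle contracts area more slowly than the source expands it, and fails if the cycle contracts area faster.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This paper connects the smooth Koopman eigenfunctions of a deterministic flow with the eigenfunctions of its small random perturbations.

On the basin of a stable fixed point, every complex number with negative real part is the exponent of a continuous Koopman eigenfunction. Kvalheim and Revzen \cite{KR} showed that enough smoothness removes this ambiguity, for both fixed points and limit cycles. For a $C^r$ system, a nonresonant principal eigenfunction exists and is unique in the class $C^r$ once $r$ exceeds a ratio of decay rates, the \emph{spectral spread}. Noise removes the ambiguity in another way, since the generator of a nondegenerate diffusion on a compact space has discrete spectrum. Its eigenfunctions are used to define the phase \cite{TL} and the isostables \cite{PLT} of a stochastic oscillator, are regarded as counterparts of the deterministic eigenfunctions \cite{KZKN}, and are the targets of numerical methods \cite{HOV,BSML}. We determine when the two ways of selecting eigenfunctions agree.

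\subsection{Nontechnical overview of results}
We address three questions.
\begin{description}
\item[Eigenvalues] Where does the spectrum go as the noise vanishes?
\item[Eigenfunctions] When does vanishing noise select the smooth Koopman eigenfunctions?
\item[Oscillators] Do the stochastic phase and isostables converge to their deterministic namesakes?
\end{description}
Throughout, the noise is smooth and nondegenerate, the state space is compact and orientable, and the only recurrent motions are finitely many hyperbolic fixed points and periodic orbits. Morse--Smale systems, and hence generic planar systems on a trapping disc, are included. Under these assumptions we prove the following.
\begin{itemize}
\item In any fixed right half-plane, the spectrum is asymptotically determined by the linearizations at the fixed points and periodic orbits, stable or not, and by one diffusion constant for each periodic orbit. Only $C^1$ dynamics are needed, and resonances are allowed (Theorem \ref{th:values}).
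\item If a limiting eigenvalue comes from one attractor alone, its eigenfunctions accumulate only on deterministic eigenfunctions of nearly the smoothness of the dynamics, provided that this smoothness exceeds both $1$ and the spectral spread. If the eigenvalue is simple, they converge (Theorem \ref{th:functions}).
\item At or below the spectral spread, the eigenfunctions for simple ``faster'' principal eigenvalues generically have no limit, although the eigenvalues converge. For limit cycles we prove this for real eigenvalues (Theorem \ref{th:sharp}).
\item If the dynamics are $C^2$ and the only attractor is a limit cycle, the stochastic phase converges to the asymptotic phase (Theorem \ref{th:phase}). Stochastic isostables can fail to converge to the deterministic ones even for polynomial planar oscillators (Proposition \ref{prop:isostable}).
\end{itemize}
Thus the spectral spread, which entered \cite{KR} as a hypothesis for existence and uniqueness, is also the threshold for stability under noise.

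\subsection{Technical overview of results and organization of the paper}
Let $M$ be a compact, connected, orientable, smooth Riemannian manifold of dimension $n\geq2$, possibly with boundary. We study
\begin{equation}\label{eq:L}
L_\ep=f+\ep(\Delta+b),\qquad \ep\downarrow0,
\end{equation}
with Neumann boundary conditions. Here $f$ and $b$ are real vector fields acting as derivations, $b$ is smooth, and $\Delta=\dv\nabla$. For example, the generator of
$$dX=f(X)\,dt+\sqrt{2\ep}\,\varsigma(X)\,dW$$
on a smooth bounded domain in $\R^n$, with conormal reflection, has this form if $\varsigma$ is smooth and $\varsigma\varsigma^{\top}$ is positive definite. The metric is then $(\varsigma\varsigma^{\top})^{-1}$, and either the It\^o or the Stratonovich convention may be used.

For gradient systems, convergence of eigenvalues is the harmonic approximation for Schr\"odinger operators \cite{Simon}. Non-self-adjoint versions at isolated critical points appear in \cite{HSS}, and the linear case is treated in \cite{MPP}. Dyatlov and Zworski \cite{DZ} proved that the spectrum converges, locally in $\C$, to the Pollicott--Ruelle resonances for smooth Anosov flows. Dang and Rivi\`ere \cite{DR2} proved convergence of spectra and spectral projections for smooth gradient Morse--Smale flows under a linearization hypothesis. They also computed the deterministic resonances of nonresonant Morse--Smale flows with periodic orbits \cite{DR1}.

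In the presence of periodic orbits, the leading eigenvalue and its eigenfunction were studied by Kifer \cite{Kifer} and by Holcman and Kupka \cite{HK}. The parabolas in Theorem \ref{th:values} were predicted by Gaspard's formal trace formula \cite{Gaspard} and by expansions for the Hopf normal form \cite{TCDN}. The underlying phase diffusion was established at the level of trajectories in \cite{GPS}. We know of no earlier proof of Theorem \ref{th:values} for general flows with periodic orbits, even smooth ones, or of the threshold in Theorems \ref{th:functions} and \ref{th:sharp}.

Our proof for eigenvalues uses a Lyapunov weight and a blow-up at scale $\sqrt\ep$, devices found in \cite{HK,HSS}. We obtain from them norm convergence of resolvents, uniformly along vertical lines. This controls an eigenfunction only within distance $O(\sqrt\ep)$ of the attractor, and errors made there can grow by a negative power of $\ep$ across the basin. The second ingredient is therefore a H\"older estimate which is uniform in $\ep$ and holds above the spectral spread. It is in the spirit of the uniform Lasota--Yorke inequalities of \cite{KL}. Along a periodic orbit there is no contraction, and we compensate by using parabolic regularity in a moving frame.

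We state the main results in \S\ref{sec:main}, give applications in \S\ref{sec:apps}, and prove the main results in \S\ref{sec:proofs}.

\subsection{Notation and terminology}
We write $\N=\{0,1,\dots\}$. For $r=k+\alpha$ with $k\in\N$ and $0\leq\alpha<1$, the class $C^r$ is $C^{k,\alpha}$. Convergence in $C^s_{\rm loc}$ means $C^s$ convergence on compact subsets. Derivatives are denoted by $\D$, and the forward flow of $f$ by $\Phi^t$.

For $\ep>0$, the operator $L_\ep$ acts in $L^2(M)$ on the $H^2$ functions satisfying the Neumann condition. It has compact resolvent and generates a Markov semigroup. Spectra are \emph{multisets}, with eigenvalues repeated according to algebraic multiplicity, and a point of a multiset is \emph{simple} if it occurs once.

The \emph{basin} $Q$ of an attractor $\Gamma$ is the set of points of $\interior M$ attracted to $\Gamma$. A \emph{Koopman eigenfunction} with exponent $\mu$ is a nonzero function on $Q$ with $\psi\circ\Phi^t=e^{\mu t}\psi$ for $t\geq0$. Following \cite{KR}, it is \emph{principal} if it is $C^1$, vanishes on $\Gamma$, and has nonzero derivative there.

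\section{Main results}\label{sec:main}
\begin{Def}[Admissible fields]
A $C^1$ vector field on $M$ is \emph{admissible} if it points strictly inward along $\partial M$ and its chain recurrent set is a finite union of hyperbolic fixed points and hyperbolic periodic orbits. These are its \emph{critical elements}.
\end{Def}
No transversality of stable and unstable manifolds is required.

\begin{Def}[Model spectra]\label{def:lattice}
For a fixed point $\Gamma$ at which $\D f$ has eigenvalues $\mu_1,\dots,\mu_n$, define, for all $\ep\geq0$, the multiset
$$\Lambda_\ep(\Gamma)=\Big\{\sum_{\re\mu_l<0}m_l\mu_l-\sum_{\re\mu_l>0}(m_l+1)\mu_l:\ m\in\N^n\Big\}.$$
For a periodic orbit $\Gamma$ with least period $T_\Gamma$ and nontrivial Floquet multipliers $\rho_1,\dots,\rho_{n-1}$, put
$$\zeta_m=\prod_{|\rho_l|<1}\rho_l^{m_l}\prod_{|\rho_l|>1}|\rho_l|^{-1}\rho_l^{-m_l},\qquad D_\Gamma=\frac1{T_\Gamma}\int_0^{T_\Gamma}|Z(t)|^2\,dt.$$
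Here $Z$ is the infinitesimal phase response curve, that is, the unique flow-invariant covector field along $\Gamma$ with $Z(f)=1$. Define
$$\Lambda_\ep(\Gamma)=\big\{z-\ep D_\Gamma(\im z)^2:\ (z,m)\in\C\times\N^{n-1},\ e^{zT_\Gamma}=\zeta_m\big\}.$$
Let $\Lambda_\ep$ be the union of these multisets over all critical elements, with multiplicities added.
\end{Def}

\begin{Def}[Spectral spread]
For an attracting critical element $\Gamma$, let $\gamma>0$ be its slowest rate of attraction, namely $\min_l(-\re\mu_l)$ or $\min_l(-T_\Gamma^{-1}\log|\rho_l|)$. The \emph{spectral spread} of $\mu\in\C$ is
$$\nu(\mu)=-\re\mu/\gamma.$$
This is the scalar case of \cite[Def.~2]{KR}. A point of $\Lambda_0(\Gamma)$ is \emph{principal} if it arises from an $m$ with $\sum_l m_l=1$.
\end{Def}

\begin{Th}[Zero-noise limit of the spectrum]\label{th:values}
Let $f$ be an admissible $C^1$ vector field. For every compactly supported continuous $\varphi\colon\C\to\C$,
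$$\lim_{\ep\to0}\ \sup_{\tau\in\R}\Big|\sum_{z\in\spec L_\ep}\varphi(z-i\tau)-\sum_{z\in\Lambda_\ep}\varphi(z-i\tau)\Big|=0.$$
\end{Th}

\begin{Rem}
Taking $\tau=0$ shows that $\spec L_\ep\to\Lambda_0$ locally, with multiplicities. In particular, a simple point $\mu\in\Lambda_0$ is the limit of a unique simple eigenvalue $\lambda_\ep$, which is real for small $\ep$ if $\mu$ is real. Uniformity in $\tau$ makes the theorem a statement about entire half-planes $\{\re z>-C\}$. With a limit cycle, such a half-plane contains on the order of $\ep^{-1/2}$ eigenvalues, and all of them must be controlled in order to identify the slowest one.
\end{Rem}

\begin{Th}[Zero-noise limit of eigenfunctions]\label{th:functions}
Let $f$ be admissible and $C^r$, where $1<r\leq\infty$. Let $\Gamma$ be an attracting critical element with basin $Q$, and let $V\subset Q$ be a compact neighborhood of $\Gamma$. Assume that $\mu\in\Lambda_0(\Gamma)$, that $\mu\notin\Lambda_0(\Gamma')$ for all other critical elements $\Gamma'$, and that
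$$\nu(\mu)<r.$$

\emph{\textbf{Compactness.}} Suppose that $\ep_j\to0$, $L_{\ep_j}u_j=\lambda_ju_j$, $\lambda_j\to\mu$, and $\max_V|u_j|=1$. Then a subsequence of $(u_j)$ converges in $C^s_{\rm loc}(Q)$, for every $s<r$, to a Koopman eigenfunction with exponent $\mu$.

\emph{\textbf{Convergence.}} Suppose that $\mu$ is simple. Then, up to a scalar, there is exactly one Koopman eigenfunction $\psi$ with exponent $\mu$ which is locally $C^s$ for some $s>\max(1,\nu(\mu))$. The eigenfunctions $u_\ep$ of $\lambda_\ep$ can be normalized so that
$$u_\ep\to\psi\quad\text{in }C^s_{\rm loc}(Q)\text{ for every }s<r.$$
If $\mu$ is also principal, then $\psi$ is the $C^r$ principal eigenfunction of \cite[Props.~6,~7]{KR}.
\end{Th}

The condition $\nu(\mu)<r$ cannot be weakened, even if $M$ contains no other critical element. Fix a smooth admissible field $f_0$ whose only critical element is an attractor $\Gamma$. Consider the $C^r$ closure of the smooth fields having the same value and derivative as $f_0$ at each point of $\Gamma$. Let $\cX^r$ be the open subset of fields in this closure which point strictly inward on $\partial M$ and for which $\Gamma$ attracts all of $M$. This is a Baire space, and all its members have the same $\Lambda_0$.

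\begin{Th}[Generic divergence at and below the spectral spread]\label{th:sharp}
In this setting, let $\mu$ be a simple principal point of $\Lambda_0$ with $\nu(\mu)>1$. If $\Gamma$ is a periodic orbit, assume that $\mu$ is real. Let
$$1\leq r\leq\nu(\mu),$$
and fix a compact neighborhood $V\subset\interior M$ of $\Gamma$. Then, for a residual set of $f\in\cX^r$, no normalization of the eigenfunctions of $\lambda_\ep$ converges in $L^2(V)$ to a nonzero limit as $\ep\to0$.
\end{Th}

\begin{Rem}
The divergence is not caused by a lack of candidates for the limit. For a fixed point and $r\geq2$, Hartman's theorem \cite{Hartman} supplies a $C^1$ principal eigenfunction with exponent $\mu$ for every $f\in\cX^r$.
\end{Rem}

\section{Applications}\label{sec:apps}
\subsection{The phase of a stochastic oscillator}
Thomas and Lindner \cite{TL} define the phase of a diffusion as the argument of its slowest decaying nonconstant eigenfunction. They assume that this eigenfunction belongs to a simple complex conjugate pair, that the pair oscillates much faster than it decays, and that all other nonconstant modes decay at least twice as fast. The next theorem verifies these assumptions and identifies the limit.

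An attracting hyperbolic periodic orbit of a $C^r$ field has a $C^r$ asymptotic phase $\theta\colon Q\to\R/T_\Gamma\Z$ with $f\theta=1$ \cite{Guck,KR}. Along $\Gamma$ we have $d\theta=Z$. Put $\omega=2\pi/T_\Gamma$, and let $B_\Gamma$ be the time average of $(\Delta+b)\theta$ over $\Gamma$.

\begin{Th}[Convergence of the stochastic phase]\label{th:phase}
Let $f$ be admissible and $C^r$ with $r\geq2$, and suppose that its only attracting critical element is a periodic orbit $\Gamma$. There is $c>0$ such that, for small $\ep$, the eigenvalues of $L_\ep$ in $\{\re z>-c\}$ are simple and belong to a family of eigenvalues
\begin{equation}\label{eq:phase}
\lambda_{k,\ep}=ik\omega-\ep k^2\omega^2D_\Gamma+i\ep k\omega B_\Gamma+o(\ep k^2).
\end{equation}
Here $k$ runs over the integers with $\ep k^2\omega^2D_\Gamma\leq2c$, the error is uniform in $k$, and $\lambda_{0,\ep}=0$. Consequently:
\begin{enumerate}
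\item the nonzero eigenvalues of largest real part are $\lambda_{1,\ep}$ and its conjugate, and the spectral gap is $\ep\omega^2D_\Gamma(1+o(1))$;
\item every other nonzero eigenvalue has real part at most $(4-o(1))\re\lambda_{1,\ep}$;
\item the suitably normalized eigenfunction of $\lambda_{1,\ep}$ converges to $e^{i\omega\theta}$ in $C^s_{\rm loc}(Q)$ for every $s<r$.
\end{enumerate}
\end{Th}
In particular, on each compact subset of $Q$ the stochastic phase is defined for small $\ep$, and it converges to $\omega\theta$ together with its gradient.
\begin{proof}
Apart from the simple points $i\omega\Z$, the multiset $\Lambda_0$ lies in $\{\re z\leq-4c\}$ for some $c>0$. Theorem \ref{th:values} gives a simple eigenvalue $\lambda_{k,\ep}=ik\omega-\ep k^2\omega^2D_\Gamma+o(1)$ for each stated $k$, uniformly in $k$, and no other eigenvalues in $\{\re z>-c\}$. Since $L_\ep1=0$, we have $\lambda_{0,\ep}=0$. We improve the error to that of \eqref{eq:phase} in \S\ref{sec:phase-proof}. Claims (1) and (2) follow from \eqref{eq:phase}. Claim (3) is Theorem \ref{th:functions} with $\mu=i\omega$.
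\end{proof}

\subsection{Stochastic isostables}
In \cite{PLT}, the isostable coordinate of a planar stochastic oscillator is defined as the eigenfunction of the largest negative real eigenvalue. Its limit turns out to depend on the unstable fixed point.

\begin{Prop}[A criterion for convergence of stochastic isostables]\label{prop:isostable}
Let $M\subset\R^2$, and let $f$ be an admissible $C^r$ field, $r>1$, whose critical elements are a source $x_0$ and an attracting periodic orbit $\Gamma$. Let $\beta=\tr\D_{x_0}f$, let $e^{-\kappa T_\Gamma}$ be the nontrivial multiplier of $\Gamma$, and assume that $\kappa\neq\beta$. Let $\psi$ be the $C^r$ principal eigenfunction with exponent $-\kappa$.

For small $\ep$, the largest negative real eigenvalue of $L_\ep$ is simple, and it tends to $-\min(\kappa,\beta)$. Let $u_\ep$ be its eigenfunction.
\begin{enumerate}
\item If $\kappa<\beta$, then a normalization of $u_\ep$ converges to $\psi$ in $C^s_{\rm loc}(Q)$ for every $s<r$.
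\item If $\kappa>\beta$, then no normalization of $u_\ep$ converges to $\psi$ in $L^1$ of any nonempty open subset of $Q$, even along a subsequence.
\end{enumerate}
\end{Prop}
\begin{proof}
We have $\Lambda_0(\Gamma)=i\omega\Z-\kappa\N$. The multiset $\Lambda_0(x_0)$ contains $-\beta$ once, and its other points have smaller real part. Thus $0$ and $-\min(\kappa,\beta)$ are simple, and there is no real point of $\Lambda_0$ between them. Theorem \ref{th:values} gives the assertion about eigenvalues, and Theorem \ref{th:functions} gives (1) since $\nu(-\kappa)=1$. In case (2), convergence would give $f\psi=-\beta\psi$ on the open set, in the sense of distributions. Then $\psi=0$ there. This is impossible, because $\D\psi$ is nonzero near $\Gamma$ and hence, by the eigenfunction equation, on all of $Q$.
\end{proof}

\begin{Ex}
Take the disc of radius $2$, with polar coordinates $(\varrho,\phi)$ and $\dot\phi=1$. For $\dot\varrho=\varrho(1-\varrho^2)/(1+\varrho^2)$ we have $(\kappa,\beta)=(1,2)$, so the stochastic isostable coordinate converges to the deterministic one. For the polynomial system $\dot\varrho=\varrho(1-\varrho^4)$ we have $(\kappa,\beta)=(4,2)$, so it does not, for any noise of the form \eqref{eq:L}. The Stuart--Landau oscillator $\dot\varrho=\varrho(1-\varrho^2)$ lies on the borderline $\kappa=\beta$, which we do not treat.
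\end{Ex}

If $\kappa>\beta$ but $-\kappa\notin\Lambda_0(x_0)$, Theorem \ref{th:functions} shows that $\psi$ is still a zero-noise limit. One must use the eigenvalue near $-\kappa$ in place of the largest negative real one.

\subsection{Coordinates with linear drift}
\begin{Prop}[Stochastic stability of Sternberg linearizations]
Let $f$ be admissible and $C^r$, with a sink $x_0$ whose eigenvalues $\mu_1,\dots,\mu_n$ are simple points of $\Lambda_0$. Assume that $r>\max_l\nu(\mu_l)$. Let $\Psi\colon Q\to\mathsf T_{x_0}M$ be the $C^r$ linearization of \cite[Prop.~2]{KR}. For small $\ep$, there are maps $\Psi_\ep\colon M\to\mathsf T_{x_0}M$ and linear maps $A_\ep\to\D_{x_0}f$ such that
$$L_\ep\Psi_\ep=A_\ep\Psi_\ep,\qquad\Psi_\ep\to\Psi\ \text{ in }C^1_{\rm loc}(Q).$$
Thus, on any given compact subset of $Q$ and for small $\ep$, the map $\Psi_\ep$ is a change of coordinates in which the It\^o drift is exactly linear.
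\end{Prop}
\begin{proof}
In an eigenbasis of $\D_{x_0}f$, the components of $\Psi$ are principal eigenfunctions. Apply Theorem \ref{th:functions} to each, making real or complex conjugate choices as appropriate. A map which is $C^1$ close to an embedding near a compact set is an embedding near that set.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
The letters $c,C$ denote positive constants independent of $\ep$, and $\ep$ is always sufficiently small. When convenient, we extend $f$ to a closed manifold containing $M$.

\subsection{Proof of Theorem \ref{th:values}}\label{sec:values-proof}
\subsubsection{Coordinates and a Lyapunov function}
Let $\Gamma$ be a periodic orbit $t\mapsto x_\Gamma(t)$. By orientability, a neighborhood of $\Gamma$ is smoothly diffeomorphic to an open subset of $\R^n$, and $\ker Z(t)$ has a periodic $C^1$ frame $B(t)$. We use the $C^1$ coordinates
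$$x=x_\Gamma(t)+B(t)y,\qquad t\in\R/T_\Gamma\Z,\quad y\in\R^{n'},\quad n'=n-1,$$
on a small tube about $\Gamma$. Since $ZB=0$ and $Z'=-Z\,\D f$, we have $\D f\,B-B'=BA$ for a continuous matrix $A(t)$. After scaling $B$ by a positive function, it follows that
\begin{equation}\label{eq:coords}
\begin{gathered}
f=(1+o(|y|))\,\partial_t+(A(t)y+o(|y|))\cdot\nabla_y,\\
d\mathrm{vol}=\jac\,dt\,dy,\qquad\jac=1+\ell(t)\cdot y+O(|y|^2),
\end{gathered}
\end{equation}
with $\ell$ continuous. The monodromy matrix $P$ of $\dot y=A(t)y$ has eigenvalues $\rho_l$. Let $a(t,y)$ be the matrix of the inverse metric in these coordinates. It is continuous, and $a_{tt}(t,0)=|Z(t)|^2$.

At a fixed point we use a smooth chart $y$ with $\jac(0)=1$, and put $n'=n$, $A=\D f(0)$, and $D_\Gamma=0$. The formulas below then apply with the variable $t$ and the corresponding components deleted.

Let $d$ be the distance to the chain recurrent set. The following is a variant of Meyer's energy function \cite{Meyer}.

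\begin{Lem}\label{lem:lyap}
There is $E\in C^1(M)$ with $|\nabla E|\leq Cd$ and $fE\leq-cd^2$ such that, near each critical element,
$$E=E(\Gamma)+H(t,y)+o(|y|^2),\qquad(\partial_t+Ay\cdot\nabla_y)H\leq-c|y|^2,$$
where $H$ is a quadratic form in $y$ with $C^1$ coefficients.
\end{Lem}
\begin{proof}
The smooth form of Conley's theorem \cite{BS,FP} gives a smooth $E_0$ with $fE_0<0$ off the chain recurrent set. The function $fE_0\leq0$ vanishes on each $\Gamma$, so its derivative vanishes there too. Hence $dE_0|_\Gamma$ is an invariant covector field annihilating $f$, and it is zero by hyperbolicity. Taylor's theorem and \eqref{eq:coords} now show that the quadratic part $H_0$ of $E_0$ has $C^1$ coefficients and satisfies $(\partial_t+Ay\cdot\nabla_y)H_0\leq0$.

Let $y^s(\cdot)$ and $y^u(\cdot)$ be the stable and unstable parts of the solution of $\dot y=Ay$ through $(t,y)$. Put
$$H_1(t,y)=\int_t^\infty|y^s|^2-\int_{-\infty}^t|y^u|^2.$$
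Its derivative along the linear flow is $-|y^s|^2-|y^u|^2$, so $fH_1\leq-c|y|^2$ near $\Gamma$. For each $\Gamma$, multiply $H_1$ by a cutoff equal to $1$ near $\Gamma$, and add a small positive multiple of the result to $E_0$. Where the cutoff varies, the strict negativity of $fE_0$ dominates.
\end{proof}

\subsubsection{Weighted estimates}
Fix a small $\delta>0$. The arguments of \S\ref{sec:values-proof} work for every sufficiently small $\delta$, with constants depending on it. Give $L^2(M)$ the norm
$$\norm u_\ep=\norm w_{L^2},\qquad w=e^{-\delta E/\ep}u.$$
This does not change the spectrum of $L_\ep$. With $F=f+\ep b$ and outer normal $\mathbf n$, integration by parts gives
\begin{multline*}
-\re\langle L_\ep u,u\rangle_\ep=\int_M\Big(\ep|\nabla w|^2-\frac\delta\ep\big(FE+\delta|\nabla E|^2\big)|w|^2+\frac12(\dv F)|w|^2\Big)\\
-\frac12\int_{\partial M}\langle F,\mathbf n\rangle|w|^2.
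\end{multline*}
The boundary term is nonnegative. By Lemma \ref{lem:lyap}, there is $z_0>0$ such that, for every $\tau\in\R$, the equation $(z_0+i\tau-L_\ep)u=g$ has a unique solution, and
\begin{equation}\label{eq:energy}
\ep\norm{\nabla u}_\ep^2+\ep^{-1}\norm{d\,u}_\ep^2+\norm u_\ep^2\leq C\norm g_\ep^2.
\end{equation}
Test the equation against $\chi^2u$, for a fixed smooth real $\chi$, and take imaginary parts. By \eqref{eq:energy},
$$|\tau|\norm{\chi u}_\ep^2\leq C\norm g_\ep^2+|\langle fu,\chi^2u\rangle_\ep|.$$
Since $|f|\leq C$ everywhere and $|f|\leq Cd$ near a fixed point, we obtain
\begin{equation}\label{eq:tau}
\sqrt\ep\,|\tau|\norm u_\ep^2\leq C\norm g_\ep^2,\qquad|\tau|\norm{\chi u}_\ep^2\leq C\norm g_\ep^2,
\end{equation}
the latter for $\chi$ supported near a fixed point.

\subsubsection{Convergence to model operators}
Let $\ep_j\to0$ and $\tau_j\in\R$. We drop the index from $\ep_j$. Pass to a subsequence along which $\tau_j\to\tau_\infty$ and $\sqrt\ep\,\tau_j\to\eta$ in $[-\infty,\infty]$. For each periodic orbit, write $\tau_j=\Omega_j+\sigma_j$, where $\Omega_j$ is a nearest point of $(2\pi/T_\Gamma)\Z$, and arrange that $\sigma_j\to\sigma$. For a fixed point, put $\Omega_j=0$, $\sigma_j=\tau_j$, and $\sigma=\tau_\infty$. Call a fixed point \emph{active} if $\tau_\infty$ is finite, and a periodic orbit \emph{active} if $\eta$ is finite.

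For active $\Gamma$, introduce $Y=y/\sqrt\ep$ and the operators
$$\cD=(i\eta,\nabla_Y),\quad\cL=\partial_t+A(t)Y\cdot\nabla_Y+\cD\cdot a(t,0)\cD,\quad\cM_\Gamma=e^{-\delta H}\cL e^{\delta H},$$
where $H=H(t,Y)$. Let $\cB$ be the Hilbert space of $U$ with $U,YU,\nabla_YU\in L^2(dt\,dY)$. The domain of $\cM_\Gamma$ is $\{U\in\cB:\cM_\Gamma U\in L^2\}$.

The form of $\cM_\Gamma-\partial_t$ is bounded on $\cB$. The computation preceding \eqref{eq:energy} gives, also for each fixed $t$,
\begin{equation}\label{eq:coercive}
-\re\langle(\cM_\Gamma-\partial_t)U,U\rangle\geq c\norm U_\cB^2-C\norm U_{L^2}^2,
\end{equation}
with constants independent of $\eta$. We take $z_0>C$. The variational theory of parabolic equations \cite[Ch.~3]{LM} therefore applies. In particular, a function $U$ in the domain is continuous in $t$ with values in $L^2(dY)$, and $\re\langle\partial_tU,U\rangle=0$ by periodicity. Hence $z_0+i\sigma-\cM_\Gamma$ is injective.

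Define a map $J_j$ from $(L^2(M),\norm\cdot_\ep)$ to the direct sum, over active $\Gamma$, of the spaces $L^2(dt\,dY)$. Its $\Gamma$ component is
$$\ep^{n'/4}\big(\jac^{1/2}e^{-i\Omega_jt}e^{-\delta E/\ep}u\big)(t,\sqrt\ep\,Y),$$
extended by zero outside the tube. Each $J_j$ is a partial isometry, and $J_jJ_j^*\to I$ strongly.

\begin{Lem}\label{lem:resolvent}
The operator $R=\bigoplus_{\Gamma\text{ active}}(z_0+i\sigma-\cM_\Gamma)^{-1}$ is everywhere defined and compact. With $R_j=(z_0+i\tau_j-L_\ep)^{-1}$,
$$\norm{R_j-J_j^*RJ_j}\to0.$$
\end{Lem}
\begin{proof}
Suppose that $\norm{g_j}_\ep$ is bounded and that $J_jg_j\to G$ weakly. Put $u_j=R_jg_j$. By \eqref{eq:energy} and \eqref{eq:tau}, the norm of $u_j$ outside the active tubes tends to zero, so $\norm{u_j-J_j^*J_ju_j}_\ep\to0$.

Fix an active $\Gamma$ and put
$$W_j=\ep^{n'/4}e^{-\delta E(\Gamma)/\ep}e^{-i\Omega_jt}u_j(t,\sqrt\ep\,Y),\qquad\cD_j=\big(\sqrt\ep\,(\partial_t+i\Omega_j),\nabla_Y\big).$$
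Define $G_j$ from $g_j$ in the same way as $W_j$. The $\Gamma$ component of $J_ju_j$ is $W_j$ times a function converging locally uniformly to $e^{-\delta H}$. By \eqref{eq:energy}, both $W_j$ and $\cD_jW_j$ are bounded in $L^2_{\rm loc}$. So is $\sqrt\ep\,\partial_tW_j$, which therefore tends weakly to zero. The weak form of the equation is
\begin{equation}\label{eq:rescaled}
\jac\,\big[(z_0+i\sigma_j)W_j-\partial_tW_j-v_j\cdot\cD_jW_j-G_j\big]=\cD_j\cdot(\jac\,a\,\cD_jW_j),
\end{equation}
where the coefficients are evaluated at $(t,\sqrt\ep\,Y)$ and $v_j$ is the coordinate vector of $\ep^{-1/2}(F-\partial_t)$. By \eqref{eq:coords}, we have $v_j\to(0,AY)$ and $\ep^{-1/2}(\jac-1)\to\ell\cdot Y$ locally uniformly.

Let $\widetilde W_j$ be $W_j$ times a fixed cutoff in $Y$. Then \eqref{eq:rescaled} gives
$$\partial_t\widetilde W_j=K_0+\dv_YK_1+\sqrt\ep\,\partial_tK_2,$$
with $K_0,K_1,K_2$ bounded in $L^2$. Let $(l,\xi)$ be the Fourier variables dual to $(t,Y)$. The part of $\widetilde W_j$ with $|\xi|>N$ has norm $O(1/N)$, by the gradient bound. The part with $|\xi|\leq N$ and $|l|>N^2$ has norm $O(1/N+\sqrt\ep)$, by the last display. Thus $(W_j)$ is precompact in $L^2_{\rm loc}$. Since $|Y|J_ju_j$ is bounded in $L^2$, the sequence $(J_ju_j)$ is precompact in $L^2$.

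Any limit $U$ belongs to $\cB$ by \eqref{eq:energy}. Passing to the limit in \eqref{eq:rescaled} gives $(z_0+i\sigma-\cM_\Gamma)U=G$ on each component. By injectivity, the whole sequence $J_ju_j$ converges to $U$.

Taking $g_j=J_j^*G$ shows that the limiting equation is solvable for every $G$. Its solution operator $R$ is bounded into $\cB$, and it is compact by the same Fourier argument. For general $g_j$ as above, both $J_jR_jg_j$ and $RJ_jg_j$ therefore converge to $RG$. Hence $\norm{(R_j-J_j^*RJ_j)g_j}_\ep\to0$. Every bounded sequence $(g_j)$ has a subsequence with $J_jg_j$ weakly convergent, so the convergence holds in operator norm.
\end{proof}

Let $P_j=J_jJ_j^*$. Up to zero summands, $J_j^*RJ_j$ is unitarily equivalent to $P_jRP_j$, and $P_jRP_j\to R$ in norm by compactness. Integrating resolvents around the nonzero eigenvalues of $R$, we conclude that
\begin{equation}\label{eq:spec-conv}
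\spec(L_\ep)-i\tau_j\ \longrightarrow\ \bigcup_{\Gamma\text{ active}}\big(\spec(\cM_\Gamma)-i\sigma\big)
\end{equation}
locally and with multiplicities. The corresponding Riesz projections satisfy
\begin{equation}\label{eq:proj}
\norm{\Pi_j-J_j^*\Pi J_j}\to0.
\end{equation}

\subsubsection{The spectrum of the models}
\begin{Lem}\label{lem:model}
For active $\Gamma$, we have $\spec(\cM_\Gamma)=\Lambda_0(\Gamma)-\eta^2D_\Gamma$ as multisets.
\end{Lem}
\begin{proof}
Let $T=T_\Gamma$ for a periodic orbit, and let $T>0$ be arbitrary for a fixed point. For a periodic orbit, let $\cU(t,T)$ be the solution operator of the backward parabolic equation $\cM_\Gamma U=0$ with data at time $T$, and put $\cU=\cU(0,T)$. For a fixed point, put $\cU=e^{T\cM_\Gamma}$.

Consider the linear stochastic equation
$$d(\Theta,Y)=(0,A(t)Y)\,dt+\sqrt{2a(t,0)}\,dW.$$
For smooth compactly supported $v$, the function $\E[e^{i\eta(\Theta_T-\Theta_t)}v(Y_T)\mid Y_t=Y]$ solves the backward equation associated with $\cL$. It and its gradient are $O(e^{-c|Y|^2})$ for $0\leq t\leq T$, with $c$ independent of $v$, $\eta$, and $\delta$. For small $\delta$, its product with $e^{-\delta H}$ is therefore the variational solution. Since $Y_T=PY_0+\Xi$, where $\Xi$ is a nondegenerate Gaussian and $P=e^{TA}$ in the fixed point case, $\cU$ has kernel
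$$e^{-\delta H(0,Y)}\,K(Y'-PY)\,e^{\delta H(0,Y')}.$$
Here $K$ is a complex Gaussian, bounded in modulus by the density of $\Xi$, and $\int K=\E\,e^{i\eta(\Theta_T-\Theta_0)}=e^{-\eta^2D_\Gamma T}$.

By Lemma \ref{lem:lyap}, $H(0,PY)-H(0,Y)\leq-c|Y|^2$. With $X=Y'-PY$, the kernel is thus bounded by
$$C\exp\big(-c\delta|Y|^2+C\delta(|Y||X|+|X|^2)-c|X|^2\big).$$
For small $\delta$ it is a decaying Gaussian in $(Y,Y')$, so $\cU$ is of trace class. The kernel of $\cU^p$ has the same form, with $P^p$ in place of $P$ and a function of integral $(\int K)^p$ in place of $K$. Integration over the diagonal gives
$$\tr\cU^p=\frac{e^{-p\eta^2D_\Gamma T}}{|\det(I-P^p)|}=\sum_m\big(e^{-\eta^2D_\Gamma T}\zeta_m\big)^p,\qquad p\geq1,$$
where $\zeta_m$ is formed from the eigenvalues of $P$ as in Definition \ref{def:lattice}. These traces determine the Fredholm determinant. So the nonzero eigenvalues of $\cU$ are $e^{-\eta^2D_\Gamma T}\zeta_m$, with multiplicities.

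For a fixed point, apply the spectral mapping theorem for compact semigroups, choosing $T$ so that $z\mapsto e^{Tz}$ is injective on the countable set $\spec(\cM_\Gamma)\cup\Lambda_0(\Gamma)$.

For a periodic orbit, we claim that $U\mapsto U(0)$ is an isomorphism from the generalized eigenspace of $\cM_\Gamma$ at $z$ to that of $\cU$ at $e^{zT}$. On the first space, $t\mapsto(e^{-t\cM_\Gamma}U)(t)$ solves the homogeneous equation, so evaluation at $0$ intertwines $e^{T\cM_\Gamma}$ with $\cU$. Its kernel is invariant under $e^{T\cM_\Gamma}$, hence under $\cM_\Gamma$. A nonzero kernel would contain an eigenfunction vanishing at $t=T$, contrary to uniqueness for the backward equation. For surjectivity, write $\cU=e^{TG}$ on the second space, with $G-z$ nilpotent. Then $U_v(t)=\cU(t,T)e^{(t-T)G}v$ is periodic, $U_v(0)=v$, and $\cM_\Gamma U_v=U_{Gv}$. This proves the claim and the lemma.
\end{proof}

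\begin{proof}[Proof of Theorem \ref{th:values}]
If the theorem fails, it fails along a sequence $(\ep_j,\tau_j)$ of the kind considered above. By Definition \ref{def:lattice}, the multiset $\Lambda_\ep(\Gamma)-i\tau_j$ converges locally to $\Lambda_0(\Gamma)-\eta^2D_\Gamma-i\sigma$ if $\Gamma$ is active, and leaves every compact set otherwise. By \eqref{eq:spec-conv} and Lemma \ref{lem:model}, the two sums in the theorem have the same limit, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:functions}}
Fix $s=k+\alpha$ with $k\geq1$, $0<\alpha<1$, and $\nu(\mu)<s<r$. Fix a compact smooth domain $U\subset Q$ with $V\subset\interior U$. The forward orbit of $U$ has a relatively compact open neighborhood in $Q$. The flow embeds this neighborhood in the tube about $\Gamma$. Smoothing the embedding, we identify the neighborhood with an open set $O\subset\R^n$. After shrinking $O$, we extend the coefficients of $L_\ep$ to $\R^n$, keeping their regularity and ellipticity and making them constant outside a compact set.

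Let $L_\ep u=\lambda u$ on $M$, with $|\lambda-\mu|\leq1$. Interior elliptic estimates on balls of radius $\ep$ give, for compact $K\subset O$ and some $N$,
\begin{equation}\label{eq:crude}
\norm u_{C^{s+2}(K)}\leq C\ep^{-N}\norm u_{L^2(M)}.
\end{equation}
Write $S=\D^ku$. Let $[S]_\alpha$ be its H\"older constant on $U$, and let $\norm u_k=\norm u_{C^k(U)}$.

\subsubsection{Regularity along the flow}
\begin{Lem}\label{lem:flow}
Suppose that $\Gamma$ is periodic. There are a neighborhood $V_1\subset V$ of $\Gamma$ and a constant $C_1$ with the following property. Given $C_0\geq0$ and $0<\vartheta<1$, there are $C,h_0>0$, independent of $\ep$ and $u$, such that
\begin{equation}\label{eq:aniso}
\big|(S(y+he_0)-S(y))(e_1,\dots,e_k)\big|\leq h^\alpha\big(C_1\vartheta^s[S]_\alpha+C\norm u_k\big)
\end{equation}
whenever $y\in V_1$, $0<h<h_0$, and $e_l=c_lf(y)+e_l'$ with $|c_l|\leq C_0$ and $|e_l'|\leq\vartheta$ for $0\leq l\leq k$. For a fixed point, the same holds with $C_0=0$.
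\end{Lem}
\begin{proof}
The last assertion is immediate, so let $\Gamma$ be periodic. Choose a neighborhood $V_2$ of $\Gamma$ whose orbit for $0\leq t\leq1$ is relatively compact in $\interior U$, and take $V_1$ relatively compact in $V_2\cap\interior V$.

Differentiating the equation $k$ times shows that each component of $L_\ep S$ is the sum of a term $O(\norm u_k)$ and of $\ep$ times a bounded linear combination of the components of $\D S$. For $x\in V_2$, put
$$\widetilde S(t,Y)=S(\Phi^t(x)+\sqrt\ep\,Y),\qquad0\leq t\leq1,\quad|Y|\leq2.$$
In these variables, $L_\ep$ becomes
$$\partial_t+\sum a_{pq}\partial_{Y_p}\partial_{Y_q}+\Big(\frac{f(\Phi^t(x)+\sqrt\ep\,Y)-f(\Phi^t(x))}{\sqrt\ep}+O(\sqrt\ep)\Big)\cdot\nabla_Y,$$
where $(a_{pq})$ is the inverse metric. Uniformly in $\ep$, the leading coefficients are elliptic and Lipschitz, and the drift is bounded. Thus $\widetilde S$ solves a backward parabolic system, coupled only through bounded first order terms, with source $O(\norm u_k)$. The interior $W^{2,1}_p$ estimate with $p$ large \cite[Chs.~IV,~VII]{LSU} bounds $\widetilde S(0,\cdot)$ in $C^{1+\alpha}(|Y|\leq1)$ by $C\norm u_k$. Consequently
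$$\ep\norm u_{C^{s+1}(V_2)}\leq C\ep^{(1-\alpha)/2}\norm u_k.$$

Since $fu=\lambda u-\ep(\Delta+b)u$, it follows that $\norm{fu}_{C^{s-1}(V_2)}\leq C\norm u_k$. By the Leibniz rule, $x\mapsto S(x)(f(x),\cdot)$ has H\"older constant $O(\norm u_k)$ on $V_2$. As $f$ is Lipschitz, this gives
\begin{equation}\label{eq:slot}
\big|(S(x)-S(x'))(f(y),\cdot)\big|\leq Ch^\alpha\norm u_k\quad\text{for }x,x'=y+O(h).
\end{equation}

Expand the left side of \eqref{eq:aniso} multilinearly in $e_1,\dots,e_k$. By symmetry of $S$, estimate \eqref{eq:slot} handles every term containing $f(y)$. With $y'=y+hc_0f(y)$, the remaining term is at most
$$\vartheta^k\big((\vartheta h)^\alpha[S]_\alpha+|S(y')-S(y)|\big).$$
Each component of $S$ is $\partial_ev$, where $v$ is a derivative of $u$ of order $k-1$ and $e$ is a coordinate vector. Replace $\partial_ev$ at $y$ and $y'$ by difference quotients with step $\vartheta h$. The total error is at most $2(\vartheta h)^\alpha[S]_\alpha$. The two quotients differ by
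$$\frac1{\vartheta h}\int_0^{hc_0}\Big(\partial_{f(y)}v\big(y+tf(y)+\vartheta he\big)-\partial_{f(y)}v\big(y+tf(y)\big)\Big)\,dt,$$
which is $O(\vartheta^{-1}h^\alpha\norm u_k)$ by \eqref{eq:slot}. This proves \eqref{eq:aniso}, with $C_1$ depending only on $n$ and $k$.
\end{proof}

\subsubsection{A H\"older estimate uniform in the noise}
\begin{Lem}\label{lem:holder}
There are $c,C>0$ such that, if $\ep$ and $|\lambda-\mu|$ are small, every solution of $L_\ep u=\lambda u$ satisfies
$$\norm u_{C^s(U)}\leq C\max_V|u|+Ce^{-c/\ep}\norm u_{L^2(M)}.$$
\end{Lem}
\begin{proof}
\textit{Choice of time.} Choose $\gamma'\in(0,\gamma)$ with $s\gamma'>-\re\mu$. There are $C_0,C_2$ such that, for $x\in U$, $|e|=1$, and $T\geq0$,
\begin{equation}\label{eq:split}
\D_x\Phi^Te=c'f(\Phi^T(x))+e',\qquad|c'|\leq C_0,\quad|e'|\leq C_2e^{-\gamma'T}.
\end{equation}
For a fixed point, take $c'=C_0=0$. For a periodic orbit, take $c'=d_x\theta(e)$, so that $e'$ is the image of a vector tangent to an isochron. Put $\vartheta=2C_2e^{-\gamma'T}$. Fix $T$ so large that $\vartheta<1$, $\Phi^T(U)\subset\interior V_1$, and
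\begin{equation}\label{eq:quarter}
C_1\vartheta^se^{-T\re\mu}<1/4.
\end{equation}
This is where the spectral spread condition is used.

\textit{The stochastic flow.} Let $X_t(x)$ be the flow of an It\^o equation on $\R^n$, with smooth diffusion coefficient, whose generator is the extension of $L_\ep$. We use the following standard facts, which hold for $t\leq T$, uniformly in $x$, $x'$, and small $\ep$ \cite[Ch.~4]{Kunita}. For $1\leq l\leq k$ and $p<\infty$, the quantities
$$\D^lX_t(x),\qquad\frac{X_t(x)-X_t(x')}{|x-x'|},\qquad\frac{\D^lX_t(x)-\D^lX_t(x')}{|x-x'|^\alpha}$$
are bounded in $L^p$. By Gronwall's inequality, $\D X_T(x)\to\D_x\Phi^T$ in $L^p$ as $\ep\to0$, uniformly in $x$. By the exponential martingale inequality, for each $\rho>0$,
\begin{equation}\label{eq:ld}
\mathbb P\Big(\sup_{t\leq T}|X_t(x)-\Phi^t(x)|>\rho\Big)\leq Ce^{-c/\ep}.
\end{equation}

Choose $\chi\in C_c^\infty(O)$ equal to $1$ near the forward orbit of $U$. Put $v=\chi u$ and $g=(L_\ep-\lambda)v$, so that $g$ vanishes near this orbit. Dynkin's formula gives
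\begin{equation}\label{eq:dynkin}
u(x)=e^{-\lambda T}\,\E\,v(X_T(x))-\int_0^Te^{-\lambda t}\,\E\,g(X_t(x))\,dt,\qquad x\in U.
\end{equation}
By \eqref{eq:crude} and \eqref{eq:ld},
\begin{equation}\label{eq:sup}
\norm u_{C^0(U)}\leq C\max_V|u|+Ce^{-c/\ep}\norm u_{L^2(M)}.
\end{equation}

\textit{The top derivative.} Differentiate \eqref{eq:dynkin} $k$ times in unit directions $\hat e_1,\dots,\hat e_k$, and subtract the values at $x,x'\in U$, where $h=|x-x'|$ is small. Fix a small $\rho$. Consider first the event on which one of the two trajectories deviates by more than $\rho$ from its deterministic counterpart. By \eqref{eq:crude}, \eqref{eq:ld}, and H\"older's inequality, its contribution is at most $Ch^\alpha e^{-c/\ep}\norm u_{L^2(M)}$.

Off this event, the term containing $g$ vanishes, and $X_T(x)$ and $X_T(x')$ lie in a common ball in $V_1$. By the chain rule and the moment bounds, all terms contribute $O(h^\alpha\norm u_k)$ except for
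\begin{equation}\label{eq:top}
e^{-\lambda T}\big(S(y+he_0)-S(y)\big)(e_1,\dots,e_k),
\end{equation}
where
$$y=X_T(x),\qquad e_0=\frac{X_T(x')-X_T(x)}h,\qquad e_l=\D X_T(x)\hat e_l.$$
By \eqref{eq:split}, these vectors satisfy the hypotheses of Lemma \ref{lem:flow} with probability tending to $1$, uniformly, as $\ep,h\to0$. When they do not, we bound \eqref{eq:top} by $C[S]_\alpha h^\alpha|e_0|^\alpha|e_1|\cdots|e_k|$. By the moment bounds, that case contributes $o(1)[S]_\alpha h^\alpha$.

Hence \eqref{eq:aniso} and \eqref{eq:quarter} give, for $h<h_1$ with a fixed small $h_1$,
$$h^{-\alpha}|S(x)-S(x')|\leq\tfrac12[S]_\alpha+C\norm u_k+Ce^{-c/\ep}\norm u_{L^2(M)}.$$
For $h\geq h_1$ this holds trivially. Since $[S]_\alpha$ is finite by \eqref{eq:crude}, we may absorb it on the left. The lemma follows from \eqref{eq:sup} and the interpolation inequality $\norm u_k\leq\rho'\norm u_{C^s(U)}+C_{\rho'}\norm u_{C^0(U)}$ with $\rho'$ small.
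\end{proof}

\subsubsection{Passage to the limit}
\begin{proof}[Proof of Theorem \ref{th:functions}]
Let $u_j$ be as in the compactness statement. We first show that the last term in Lemma \ref{lem:holder} is negligible. Apply Lemma \ref{lem:resolvent} with $\tau_j=0$ to the identity $u_j=(z_0-\lambda_j)R_ju_j$. It shows that $J_ju_j/\norm{u_j}_\ep$ is precompact, and that its limits are unit eigenvectors of $\bigoplus\cM_{\Gamma'}$ with eigenvalue $\mu$. By Lemma \ref{lem:model} and the hypothesis on $\mu$, such an eigenvector has only a $\Gamma$ component. Therefore $\norm{u_j}_\ep\leq2\norm{1_Vu_j}_\ep$ for large $j$, and
$$\norm{u_j}_{L^2(M)}\leq C\exp\big(2\delta\max_M|E|/\ep_j\big).$$
The constant $c$ in Lemma \ref{lem:holder} does not depend on $\delta$, and $\delta$ may be arbitrarily small. Thus $(u_j)$ is bounded in $C^s(U)$.

The domain $U$ can contain any compact subset of $Q$, and $s$ can be arbitrarily close to $r$. A diagonal argument gives a subsequence converging in $C^s_{\rm loc}(Q)$ for all $s<r$. The limit satisfies $\max_V|\psi|=1$ and $f\psi=\mu\psi$, first as a distribution and then classically. This proves compactness.

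Now let $\mu$ be simple. Uniqueness follows as in \cite[Prop.~1]{KR}, and we recall the argument. We may assume that the exponent $s$ in the statement is of the form fixed above. For a periodic orbit, restrict to an isochron and use the map $\Phi^T$ with $T=T_\Gamma$. For a fixed point, use $\Phi^T$, where $z\mapsto e^{Tz}$ is injective on the set $\Lambda_0(\Gamma)$. Composition with this map acts on $k$-jets at its fixed point. The eigenvalues of this action are the products of at most $k$ multipliers, and $e^{\mu T}$ occurs at most once among them. So the jets of $C^s$ eigenfunctions span at most a line. If the jet of a solution vanishes, then along iterates $t\in T\N$,
$$|\psi(x)|=e^{-t\re\mu}|\psi(\Phi^t(x))|\leq Ce^{-t(\re\mu+s\gamma')}\to0,$$
so the solution is zero. This proves uniqueness, and existence follows from Theorem \ref{th:values} and compactness.

Choose $x_*\in Q$ with $\psi(x_*)\neq0$. All subsequential limits in the compactness statement are nonzero multiples of $\psi$. For small $\ep$ we may therefore normalize by $u_\ep(x_*)=\psi(x_*)$, and then $u_\ep\to\psi$.

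Finally, a simple principal point is nonresonant. Hence \cite[Props.~6,~7 and Rem.~3]{KR} provide a $C^r$ principal eigenfunction with exponent $\mu$, and uniqueness identifies it with $\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
We show that a $C^r$-small smooth perturbation can change the smooth eigenfunction by an arbitrarily large amount, and then apply Theorem \ref{th:functions} twice. Write $\nu=\nu(\mu)$. Let $\mathbb F=\R$ if $\mu$ is real, and $\mathbb F=\C$ otherwise.

Let $f\in\cX^r$ be smooth. By \cite[Props.~6,~7]{KR}, it has a smooth $\mathbb F$-valued principal eigenfunction $\psi$ with exponent $\mu$, defined near $M$. It also has a smooth principal eigenfunction $\psi_1$ whose exponent has real part $-\gamma$, since such an exponent is always nonresonant. The real-linear map $\D_x\psi$ is onto $\mathbb F$ for $x\in\Gamma$. For nonreal $\mu$, this is because a left eigenvector and its conjugate are independent. By the eigenfunction equation, $\D_x\psi$ is onto for every $x\in M$.

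Define $h=|\psi_1|^{-\mu/\gamma}$, with $h=0$ where $\psi_1=0$. This is an $\mathbb F$-valued eigenfunction with exponent $\mu$, of the type used in \cite[Ex.~2]{KR}, and $|h|=|\psi_1|^\nu$. Since $\nu>1$, the functions $h$ and $\psi$ are linearly independent on $V$.

\begin{Lem}\label{lem:perturb}
For each $t\in\mathbb F$, there are smooth fields $f_N\to f$ in $\cX^r$ with smooth eigenfunctions $\psi^N$ of exponent $\mu$ such that $\psi^N\to\psi+th$ uniformly on $M$.
\end{Lem}
\begin{proof}
Let $\chi$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
$$\psi^N=\psi+t\,\chi\big(N^{-1}\log|\psi_1|\big)h.$$
This function is smooth and converges uniformly to $\psi+th$. Since $f\log|\psi_1|=-\gamma$,
$$e_N:=(f-\mu)\psi^N=-t\gamma N^{-1}\chi'\big(N^{-1}\log|\psi_1|\big)h.$$
Thus $e_N$ is supported where $e^{-2N}\leq|\psi_1|\leq e^{-N}$. On this set, for each $l\geq0$,
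$$|\D^le_N|\leq C_lN^{-1}|\psi_1|^{\nu-l},\qquad|\D^l(\psi^N-\psi)|\leq C_l|\psi_1|^{\nu-l}.$$
Since $\nu>1$, the map $\D\psi^N$ is uniformly surjective there for large $N$. Its right inverse of least norm, $(\D\psi^N)^+$, has derivatives of order $l$ bounded by $C_l|\psi_1|^{-l}$.

Define $g_N=-(\D\psi^N)^+e_N$, extended by zero. It is a smooth real vector field which vanishes near $\Gamma$, and $(f+g_N)\psi^N=\mu\psi^N$. Moreover,
$$|\D^lg_N|\leq C_lN^{-1}|\psi_1|^{\nu-l}.$$
Since $r\leq\nu$, these bounds imply $\norm{g_N}_{C^r}=O(1/N)$. Indeed, to estimate the H\"older quotient at $x,x'$, use the bound with $l=\lfloor r\rfloor$ if $|x-x'|\geq c\max(|\psi_1(x)|,|\psi_1(x')|)$. Otherwise $|\psi_1|$ has comparable values along the segment joining the points, and we use the bound with $l=\lfloor r\rfloor+1$. Take $f_N=f+g_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Fix a closed disc about $\mu$ containing no other point of $\Lambda_0$. Call $\ep$ \emph{good} for $f$ if $L_\ep$ has exactly one eigenvalue in this disc, the eigenvalue is simple and interior, and its eigenfunction is nonzero on $V$. The eigenfunction then spans a line $[u_\ep(f)]$ in $L^2(V)$. For fixed $\ep$, goodness is an open condition on $f$, and the line depends continuously on $f$, by perturbation theory for relatively bounded operators.

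For $p\geq1$, let $\mathcal G_p$ consist of the $f\in\cX^r$ having two good values $\ep,\ep'<1/p$ such that the angle between $[u_\ep(f)]$ and $[u_{\ep'}(f)]$ exceeds $\pi/4$. This set is open.

To prove density, start with a smooth $f$. Since $\psi$ and $h$ are independent, there is $t\in\mathbb F$ for which the angle between $[\psi]$ and $[\psi+th]$ exceeds $\pi/3$. By Theorem \ref{th:functions}, we can fix a good $\ep<1/p$ with $[u_\ep(f)]$ as close as we wish to $[\psi]$. Take $f_N$ from Lemma \ref{lem:perturb}. For all large $N$, the value $\ep$ is good for $f_N$, the line $[u_\ep(f_N)]$ is close to $[\psi]$, and $[\psi^N]$ is close to $[\psi+th]$. Theorem \ref{th:functions}, applied to the smooth field $f_N$, gives a good $\ep'<1/p$ with $[u_{\ep'}(f_N)]$ close to $[\psi^N]$. Thus $f_N\in\mathcal G_p$ for all large $N$.

The set $\bigcap_p\mathcal G_p$ is therefore residual, and for its members the lines $[u_\ep(f)]$ do not converge.
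\end{proof}

\subsection{Proof of the expansion \eqref{eq:phase}}\label{sec:phase-proof}
It suffices to prove \eqref{eq:phase} along sequences $\ep_j\to0$ and $k_j\neq0$. Put $\Omega_j=k_j\omega$. After passing to a subsequence, $\sqrt{\ep_j}\,\Omega_j\to\eta$ and $1/\Omega_j\to\iota$, with both limits finite. If $\eta\neq0$, then $\ep_j\Omega_j\to0$ and $o(1)=o(\ep_jk_j^2)$, so Theorem \ref{th:values} already gives the result.

Suppose that $\eta=0$, and use the notation of \S\ref{sec:values-proof} with $\tau_j=\Omega_j$. The form $H$ of $\Gamma$ is positive definite, since it decreases strictly along a contracting linear flow. Choose a cutoff $\chi$, equal to $1$ near $\Gamma$ and supported in a part of the tube where $E-E(\Gamma)\geq c|y|^2$. Normalize $\theta$ so that $\theta=t+o(|y|)$, and put
$$q_j=\ep^{-n'/4}e^{\delta E(\Gamma)/\ep}\,\chi\,e^{i\Omega_j\theta}.$$
By dominated convergence, $J_jq_j\to q:=e^{-\delta H}$. This function spans the eigenspace of the simple eigenvalue $0$ of the limiting direct sum. Since $\theta\in C^2$,
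$$(L_\ep-i\Omega_j)e^{i\Omega_j\theta}=\ep\Omega_j^2\big(-|\nabla\theta|^2+i\Omega_j^{-1}(\Delta+b)\theta\big)e^{i\Omega_j\theta}.$$
Terms containing derivatives of $\chi$ are exponentially small in $\norm\cdot_\ep$. Hence
$$J_j\frac{(L_\ep-i\Omega_j)q_j}{\ep\Omega_j^2}\to m(t)\,q,\qquad m=\big(-|\nabla\theta|^2+i\iota(\Delta+b)\theta\big)\big|_\Gamma.$$

Let $\Pi_j$ be the Riesz projection of $\lambda_{k_j,\ep}$, and let $\Pi$ be that of the limiting eigenvalue $0$. The mean of $m$ is $\bar m=-D_\Gamma+i\iota B_\Gamma$. If $m_1$ is a periodic primitive of $m-\bar m$, then $(m-\bar m)q=\cM_\Gamma(m_1q)$. Therefore $\Pi(mq)=\bar mq$. Now pass to the limit, using \eqref{eq:proj}, in the identity
$$\frac{\lambda_{k_j,\ep}-i\Omega_j}{\ep\Omega_j^2}\,\Pi_jq_j=\Pi_j\frac{(L_\ep-i\Omega_j)q_j}{\ep\Omega_j^2}.$$
The scalar on the left converges to $\bar m$, which is \eqref{eq:phase}. This completes the proof of Theorem \ref{th:phase}.\qed

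\begin{thebibliography}{TCDN20}
\bibitem[BSML26]{BSML} A.~Banerjee, M.~Santos Gutierrez, J.~Moroney, and V.~Lucarini, \emph{Data-driven analysis of metastability in a stochastic bistable system}, arXiv:2605.16574.
\bibitem[BS18]{BS} P.~Bernard and S.~Suhr, \emph{Lyapounov functions of closed cone fields: from Conley theory to time functions}, Comm. Math. Phys. \textbf{359} (2018).
\bibitem[DR20]{DR1} N.~V. Dang and G.~Rivi\`ere, \emph{Spectral analysis of Morse--Smale flows, II: resonances and resonant states}, Amer. J. Math. \textbf{142} (2020).
\bibitem[DR21]{DR2} N.~V. Dang and G.~Rivi\`ere, \emph{Pollicott--Ruelle spectrum and Witten Laplacians}, J. Eur. Math. Soc. \textbf{23} (2021).
\bibitem[DZ15]{DZ} S.~Dyatlov and M.~Zworski, \emph{Stochastic stability of Pollicott--Ruelle resonances}, Nonlinearity \textbf{28} (2015).
\bibitem[FP19]{FP} A.~Fathi and P.~Pageault, \emph{Smoothing Lyapunov functions}, Trans. Amer. Math. Soc. \textbf{371} (2019).
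\bibitem[Gas02]{Gaspard} P.~Gaspard, \emph{Trace formula for noisy flows}, J. Stat. Phys. \textbf{106} (2002).
\bibitem[GPS18]{GPS} G.~Giacomin, C.~Poquet, and A.~Shapira, \emph{Small noise and long time phase diffusion in stochastic limit cycle oscillators}, J. Differential Equations \textbf{264} (2018).
\bibitem[Guc75]{Guck} J.~Guckenheimer, \emph{Isochrons and phaseless sets}, J. Math. Biol. \textbf{1} (1975).
\bibitem[HOV26]{HOV} B.~Hamzi, H.~Owhadi, and U.~Vaidya, \emph{Kernel methods for stochastic dynamical systems with application to Koopman eigenfunctions: Feynman--Kac representations and RKHS approximation}, arXiv:2603.01077.
\bibitem[Har60]{Hartman} P.~Hartman, \emph{On local homeomorphisms of Euclidean spaces}, Bol. Soc. Mat. Mexicana \textbf{5} (1960).
\bibitem[HSS05]{HSS} F.~H\'erau, J.~Sj\"ostrand, and C.~C. Stolk, \emph{Semiclassical analysis for the Kramers--Fokker--Planck equation}, Comm. Partial Differential Equations \textbf{30} (2005).
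\bibitem[HK06]{HK} D.~Holcman and I.~Kupka, \emph{Singular perturbation for the first eigenfunction and blow-up analysis}, Forum Math. \textbf{18} (2006).
\bibitem[KZKN21]{KZKN} Y.~Kato, J.~Zhu, W.~Kurebayashi, and H.~Nakao, \emph{Asymptotic phase and amplitude for classical and semiclassical stochastic oscillators via Koopman operator theory}, Mathematics \textbf{9} (2021), 2188.
\bibitem[KL99]{KL} G.~Keller and C.~Liverani, \emph{Stability of the spectrum for transfer operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. \textbf{28} (1999).
\bibitem[Kif80]{Kifer} Y.~Kifer, \emph{On the principal eigenvalue in a singular perturbation problem with hyperbolic limit points and circles}, J. Differential Equations \textbf{37} (1980).
\bibitem[Kun90]{Kunita} H.~Kunita, \emph{Stochastic flows and stochastic differential equations}, Cambridge University Press, 1990.
\bibitem[KR21]{KR} M.~D. Kvalheim and S.~Revzen, \emph{Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits}, Physica D \textbf{425} (2021), 132959.
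\bibitem[LSU68]{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and quasilinear equations of parabolic type}, American Mathematical Society, 1968.
\bibitem[LM72]{LM} J.-L. Lions and E.~Magenes, \emph{Non-homogeneous boundary value problems and applications, I}, Springer, 1972.
\bibitem[MPP02]{MPP} G.~Metafune, D.~Pallara, and E.~Priola, \emph{Spectrum of Ornstein--Uhlenbeck operators in $L^p$ spaces with respect to invariant measures}, J. Funct. Anal. \textbf{196} (2002).
\bibitem[Mey68]{Meyer} K.~R. Meyer, \emph{Energy functions for Morse--Smale systems}, Amer. J. Math. \textbf{90} (1968).
\bibitem[PLT21]{PLT} A.~P\'erez-Cervera, B.~Lindner, and P.~J. Thomas, \emph{Isostables for stochastic oscillators}, Phys. Rev. Lett. \textbf{127} (2021), 254101.
\bibitem[Sim83]{Simon} B.~Simon, \emph{Semiclassical analysis of low lying eigenvalues, I}, Ann. Inst. H. Poincar\'e Sect. A \textbf{38} (1983).
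\bibitem[TCDN20]{TCDN} A.~Tantet, M.~D. Chekroun, H.~A. Dijkstra, and J.~D. Neelin, \emph{Ruelle--Pollicott resonances of stochastic systems in reduced state space. Part II: stochastic Hopf bifurcation}, J. Stat. Phys. \textbf{179} (2020).
\bibitem[TL14]{TL} P.~J. Thomas and B.~Lindner, \emph{Asymptotic phase for stochastic oscillators}, Phys. Rev. Lett. \textbf{113} (2014), 254101.
\end{thebibliography}

\end{document}
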